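# The price of exponential decay in probabilistic trust models: sharp bounds against linear estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** ElSalamouny, Krukow and Sassone computed the estimation error of the Beta trust model with exponential decay for principals described by ergodic Hidden Markov Models. We extend their formula to all finite models, and determine how much exponential decay can lose against the best linear estimator, whose weights are arbitrary and may depend on the model. Let error be the mean squared distance from the success probability of the next state, and let the prior have weight zero. For reversible models without negative eigenvalues, the worst-case loss factor is exactly $5/4$, with no restriction on the number of states. For general $n$-state models in which every state persists with probability at least a fixed $s\in(0,1)$, it is asymptotic to $\sqrt{n/(4\pi s)}$. For the usual uniform prior and the original error function, the upper bounds hold up to additive terms controlled by system stability.

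**Keywords:** Computational trust, Hidden Markov Models, Decay principle, Beta distribution, Linear prediction

## 1. Introduction

This paper is about how *experience-based* trust systems should forget. Such a system records whether each interaction with a principal succeeded, and estimates from this record the probability that the next one will. In the *Beta model* [9], the estimate is the number of successes plus one, divided by the number of interactions plus two. Since principals change their behaviour, the counts are often multiplied by a *decay factor* $r<1$ after each interaction [1,9]. One could also use a finite buffer, a linear decay, or any other sequence of weights. It is therefore natural to ask what is lost by insisting on exponential weights.

ElSalamouny, Krukow and Sassone [4] represented the principal by a Hidden Markov Model (HMM). Their main result, Eq. (53) of [4], gives the asymptotic error of the Beta model with decay when the HMM is ergodic. They explored its dependence on $r$ mostly numerically, and did not compare it with the error of other weightings. Later work uses HMMs directly as trust models [5], or computes the error of discounted Beta estimates along a given sequence of success probabilities [10].

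The closest comparisons come from time series analysis. Muth [11] showed that exponential weights are optimal for a random walk observed in noise. Cox [3] compared them with the best linear predictor for a first-order autoregression observed in noise, which has the covariance structure of a two-state HMM. Chen and Elsayed [2] tuned them for random step changes. Recently, Pambukyan and Nersisyan [13] bounded their loss against the Bayes filter by a factor $2\log 2$, for the different task of classifying two symmetric, rarely switching Gaussian regimes. We know of no earlier sharp bound against the best linear estimator that is uniform over HMMs with many states and time scales.

**Original contribution of the paper.** We first derive the error formula without ergodicity and for a prior of any weight (Theorem 1). We then compare exponential decay with *all* linear estimators, including those with negative or oscillating weights designed with full knowledge of the HMM. The comparison is cleanest for a prior of weight zero and for the *tracking error*, which exceeds the error of [4] by a quantity independent of the estimator. In that setting we prove the following.

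- For every linear estimator there is one explicit decay factor whose error is at most $5/4$ times as large, simultaneously for all reversible HMMs without negative eigenvalues (Theorem 2).
- For all $n$-state HMMs whose states each persist with probability at least a fixed $s\in(0,1)$, the same holds with a factor $(1+o(1))\sqrt{n/(4\pi s)}$ as $n\to\infty$ (Theorem 3).
- The first constant is optimal, and the second is asymptotically optimal, even if the decay factor may depend on the HMM (Theorem 4).

Theorem 5 transfers the upper bounds to exactly the estimator and error function of [4]. For every reversible HMM that changes state with long-run frequency $\varepsilon$, it gives
$$\inf_r \mathit{Error}(\lambda,r)\le \tfrac54\,\mathit{Error}^*(\lambda)+\tfrac94\,\varepsilon^{2/3},$$
where $\mathit{Error}^*$ is the infimum of the error over linear estimators. Neither $5/4$ nor $2/3$ can be improved. Theorem 6 gives a decay factor that depends only on $\varepsilon$ and is asymptotically minimax among linear estimators. We make no optimality claim against nonlinear estimators.

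**Structure of the paper.** Section 2 introduces models, estimators and errors, and Section 3 derives the error formula. Sections 4 and 5 prove the upper bounds for reversible and general systems. Section 6 shows that they are tight, and Section 7 relates them to system stability.

## 2. Hidden Markov Models and linear schemes

**Definition 1** (*Hidden Markov Model*). A HMM $\lambda$ consists of a finite set of states, an initial distribution $\Pi^0$, a stochastic matrix $A$, and a vector $\Theta$ of success probabilities. The states $\nu_t$ form a Markov chain with matrix $A$. Given the states, the outcomes $X_t\in\{0,1\}$ are independent, and $X_t=1$ with probability $\theta_t=\Theta(\nu_t)$.

For every finite chain, the averages $T^{-1}\sum_{t<T}\Pi^0A^t$ converge to a stationary distribution $\Pi$. We let $A$ act on real functions on the support of $\Pi$, with inner product $\langle g,h\rangle=\sum_x\Pi_xg_xh_x$. By Jensen's inequality, $A$ is a contraction. We call $\lambda$ *reversible* if $\Pi_xA_{xy}=\Pi_yA_{yx}$ for all $x,y$, that is, if $A$ is self-adjoint.

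Following [4], the *stability* of a state $x$ is $A_{xx}$, and that of the system is
$$1-\varepsilon=\sum_x\Pi_xA_{xx}.$$

**Definition 2** (*Linear scheme*). A linear scheme $S$ is given by real numbers $c,k_1,k_2,\dots$ with $0<\sum_j|k_j|<\infty$. Its estimate at time $t$ is $S_t=c+\sum_{j=1}^tk_jX_{t-j}$. We write
$$K(z)=\sum_{j\ge1}k_jz^j,\qquad N=\sum_{j\ge1}k_j^2 .$$

Constant estimates are limits of linear schemes, so admitting them would not change any infimum below.

### The error function

The real predictive probability of [4] is $\sigma_t=(A\Theta)(\nu_{t-1})$. We define the *estimation error* and the *tracking error* by
$$\mathit{Error}(\lambda,S)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbf E(S_t-\sigma_t)^2,\qquad
\mathit{Track}(\lambda,S)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbf E(S_t-\theta_t)^2 .$$
Their infima over all linear schemes are denoted by $\mathit{Error}^*(\lambda)$ and $\mathit{Track}^*(\lambda)$.

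Both limits equal the corresponding expectations for the two-sided stationary chain with distribution $\Pi$, with $S_t$ using the infinite past. For finitely supported weights this follows from the definition of $\Pi$, and in general by uniform approximation. We work with the stationary chain from now on. If $\lambda$ is ergodic, averaging over time is unnecessary, and $\mathit{Error}$ is the asymptotic error of [4].

Since $\theta_t-\sigma_t$ has mean zero given all earlier states and outcomes,
$$\mathit{Track}(\lambda,S)=\mathit{Error}(\lambda,S)+\Delta,\qquad \Delta=\|\Theta\|^2-\|A\Theta\|^2. \tag{1}$$
Moreover, $\theta_t$ can change only when the state does. Hence
$$\mathbf E(\theta_0-\theta_{-j})^2\le j\varepsilon,\qquad \Delta\le \mathbf E(\theta_0-\theta_{-1})^2\le\varepsilon. \tag{2}$$

Let $\bar\Theta$ be the orthogonal projection of $\Theta$ on the fixed vectors of $A$, and put $f=\Theta-\bar\Theta$. A contraction and its adjoint have the same fixed vectors, so their orthogonal complement $\mathcal H$ is invariant under $A$. In particular, $\Delta=\|f\|^2-\|Af\|^2$.

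The variable $\bar\Theta(\nu_t)$ is almost surely constant in $t$, because its mean squared increment is $2\langle\bar\Theta,(I-A)\bar\Theta\rangle=0$. The variables $X_t-\theta_t$ are orthogonal to each other and to all functions of the states, and have variance
$$v=\mathbf E[\theta_0(1-\theta_0)]\le\tfrac14 .$$
It follows that
$$\mathit{Track}(\lambda,S)=vN+G+\|c-(1-K(1))\bar\Theta\|^2\ \ge\ vN+G, \tag{3}$$
where
$$G=\mathbf E\Big(f(\nu_0)-\sum_jk_jf(\nu_{-j})\Big)^2=\int|1-K|^2\,d\xi .$$
Here $\xi$ is the spectral measure of $f(\nu_t)$ on the unit circle, determined by $\int z^jd\xi=\langle f,A^jf\rangle$ for $j\ge0$. We call $G$ the *lag* of $S$. Conditioning on the past states gives $G\ge\Delta$.

We write $m$ for the uniform probability on the circle, and $D$ for the density of the absolutely continuous part of $\xi$ with respect to $m$. For $|\mu|<1$ we put
$$P_\mu(z)=\frac{1-|\mu|^2}{|1-\mu z|^2}.$$
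For real $\mu$, this is the spectral density of the covariance sequence $\mu^{|j|}$.

## 3. Estimation error of the Beta model without ergodicity

For $0\le r<1$ and $W\ge0$, the Beta model with decay $r$ and a symmetric prior of weight $W$ makes the estimate
$$\frac{\sum_{j=1}^tr^{j-1}X_{t-j}+W/2}{\sum_{j=1}^tr^{j-1}+W}.$$
Put
$$u=\frac{1-r}{1+r},\qquad \eta=\frac{W(1-r)}{1+W(1-r)} .$$
Up to a difference that tends to zero uniformly in the outcomes, this estimate is that of the linear scheme $B_{r,W}$ with $c=\eta/2$ and $k_j=(1-\eta)(1-r)r^{j-1}$. For this scheme $N=(1-\eta)^2u$. The model of [4] has $W=2$, and we abbreviate $\mathit{Error}(\lambda,B_{r,2})$ to $\mathit{Error}(\lambda,r)$.

**Theorem 1** (*Error formula*). *For every HMM, every $0\le r<1$ and every $W\ge0$,*
$$\mathit{Error}(\lambda,B_{r,W})=(1-\eta)(1+r\eta)\,G_r+(1-\eta)^2uv+\eta^2\big(\tfrac14-v\big)-\Delta, \tag{4}$$
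*where*
$$G_r=\frac{2}{1+r}\big\langle\Theta,(I-A)(I-rA)^{-1}\Theta\big\rangle=u\sum_{j\ge1}r^{j-1}\,\mathbf E(\theta_0-\theta_{-j})^2. \tag{5}$$

**Proof.** Let $Y_t=(1-r)\sum_{j\ge1}r^{j-1}\theta_{t-j}$ and $R=Y_0-\theta_0$. Then $\mathbf ER=0$, $Y_0=\theta_0+R$ and $Y_1=\theta_0+rR$. Stationarity gives $\mathbf EY_0^2=\mathbf EY_1^2$, whence
$$(1+r)\,\mathbf ER^2=-2\,\mathbf E[\theta_0R]=2(1-r)\sum_{j\ge1}r^{j-1}\langle\Theta,(I-A^j)\Theta\rangle .$$
Summing the geometric series shows that $\mathbf ER^2$ equals the first expression in (5). It equals the second because $2\langle\Theta,(I-A^j)\Theta\rangle=\mathbf E(\theta_0-\theta_{-j})^2$.

Separating the noise as in (3), we get
$$\mathit{Track}(\lambda,B_{r,W})=(1-\eta)^2uv+\mathbf E\big((1-\eta)R+\eta(\tfrac12-\theta_0)\big)^2 .$$
The last expectation is $(1-\eta)^2G_r+\eta(1-\eta)(1+r)G_r+\eta^2(\frac14-v)$. Now apply (1). □

For ergodic $\lambda$ and $W=2$, formula (4) evaluates the same limit as Eq. (53) of [4]. It also yields the bounds
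$$(1-\eta)^2(G_r+uv)\ \le\ \mathit{Track}(\lambda,B_{r,W})\ \le\ G_r+uv+\eta^2/4. \tag{6}$$

Comparing (6) with (3) suggests how to compete with a scheme $S$ within a factor $C$. We choose $r$ so that
$$\frac{1-r}{1+r}=\min\{1,CN\}. \tag{7}$$
This choice does not involve $\lambda$, and it ensures $uv\le CvN$. It then remains to prove $G_r\le CG$.

## 4. Reversible systems

Suppose that $\lambda$ is reversible. For each eigenvalue $\mu\in[-1,1)$ of $A$, let $w_\mu$ be the squared norm of the projection of $f$ on its eigenspace. By (5),
$$G_r=\sum_\mu w_\mu\,\frac{2(1-\mu)}{(1+r)(1-r\mu)} . \tag{8}$$
For $\mu\ge0$, put $\gamma=(1-\mu)/(1+\mu)\in(0,1]$. The coefficient of $w_\mu$ in (8) is then $\gamma(1+u)^2/(u+\gamma)$. We compare it with the lag of $S$ on the same eigenspace.

**Lemma 1.** *Let $0\le\mu<1$, let $S$ be a linear scheme, and let $u=\min\{1,5N/4\}$. Then*
$$\frac{\gamma(1+u)^2}{u+\gamma}\le\frac54\int|1-K|^2P_\mu\,dm .$$

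**Proof.** The left side increases with $u$ for $u\ge1$. It therefore suffices to prove the inequality for $u=5N/4$, whatever the size of $N$.

Write $(1-K(z))/(1-\mu z)=\sum_{j\ge0}h_jz^j$, so that $h_0=1$ and $k_{j+1}=\mu h_j-h_{j+1}$. Put
$$a=\sum_{j\ge0}(h_j-h_{j+1})^2,\qquad b=\sum_{j\ge0}(h_j+h_{j+1})^2 .$$
The sum $\sum_j(h_j-h_{j+1})(h_j+h_{j+1})$ telescopes to $1$, so $ab\ge1$ by Cauchy–Schwarz. Since
$$(1+\gamma)k_{j+1}=(h_j-h_{j+1})-\gamma(h_j+h_{j+1}),$$
we obtain
$$(1+\gamma)^2N=a+\gamma^2b-2\gamma\ \ge\ (1-\gamma b)^2/b. \tag{9}$$
Also $4\sum_jh_j^2=a+b+2$. Parseval's identity and the equality in (9) give
$$\int|1-K|^2P_\mu\,dm=\frac{\gamma(a+b+2)}{(1+\gamma)^2}=\gamma\Big(N+\frac{2+(1-\gamma)b}{1+\gamma}\Big).$$
After substituting $N=4u/5$ and clearing denominators, the claim becomes
$$4-6\gamma-2u(1-2\gamma+2\gamma^2)\ \le\ 5(1-\gamma)\,b\,(u+\gamma). \tag{10}$$
The left side of (10) is at most $4-6\gamma$. For the right side, (9) gives
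$$b(u+\gamma)\ \ge\ \frac{5(1-\gamma b)^2}{4(1+\gamma)^2}+\gamma b\ \ge\ 1-\frac{(1+\gamma)^2}{5},$$
where the last step minimises a quadratic in $\gamma b$. As $\gamma\le1$, the right side of (10) is at least
$$(1-\gamma)\big(5-(1+\gamma)^2\big)=4-6\gamma+\gamma^2+\gamma^3 .$$
This proves (10). □

**Theorem 2** (*Reversible systems*). *Let $S$ be a linear scheme, let $r$ be given by (7) with $C=5/4$, and let $W\ge0$. For every reversible HMM whose matrix has no negative eigenvalue,*
$$\mathit{Track}(\lambda,B_{r,W})\le\tfrac54\,\mathit{Track}(\lambda,S)+\eta^2/4 .$$
*The last term vanishes when $W=0$. For an arbitrary reversible HMM, the inequality holds with $\varepsilon$ added to its right side.*

**Proof.** Each eigenspace contributes a positive measure to $\xi$, so
$$G\ge\sum_{\mu\ge0}w_\mu\int|1-K|^2P_\mu\,dm .$$
By Lemma 1, the terms of (8) with $\mu\ge0$ add up to at most $\frac54G$. The terms with $\mu<0$, if any, add up to at most
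$$\sum_\mu2w_\mu(1-\mu)=\mathbf E(\theta_0-\theta_{-1})^2\le\varepsilon .$$
Both claims now follow from (3), (6) and (7). □

The first claim covers every reversible system whose states all have stability at least $1/2$. It also covers the two-state example of [4], and their four-state family whenever its stability is at least $1/4$.

## 5. General systems

A non-reversible principal can move through its states in a nearly periodic way. Oscillating weights can exploit this, so the loss now depends on how regular the motion can be. In this section $\lambda$ has at most $n\ge2$ states, each of stability at least $s\in(0,1)$.

The matrix $(A-sI)/(1-s)$ is stochastic and preserves $\Pi$, so $\|A-sI\|\le1-s$. Hence all eigenvalues of $A$ on $\mathcal H$ have modulus less than one. Since $A$ need not be diagonalisable, we work with its Cayley transform on $\mathcal H$,
$$L=(I-A)(I+A)^{-1},\qquad \mathcal E(g)=\langle g,Lg\rangle .$$
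The eigenvalues of $L$ have positive real parts. Put
$$\beta=\frac{1-s}{s},\qquad \kappa=1+\frac{n}{\pi s}.$$

The next lemma limits the asymmetry of $L$. Its cycle argument follows Ohga, Ito and Kolchinsky [12], and rests on the isoperimetric inequality for polygons [6].

**Lemma 2.** *We have $G_0\le\Delta/s$, and for all $g,h\in\mathcal H$,*
$$\|Lg\|^2\le\beta\,\mathcal E(g),\qquad |\langle g,Lh\rangle|\le\kappa\sqrt{\mathcal E(g)\mathcal E(h)} .$$

**Proof.** Write $g=(I+A)g'$ and $h=(I+A)h'$, and let
$$J(g')=\langle g',(I-A)g'\rangle=\tfrac12\sum_{x,y}\Pi_xA_{xy}(g'_x-g'_y)^2 .$$
We have $Lg=(I-A)g'$. Squaring $\|(1-s)g'-Lg\|\le(1-s)\|g'\|$ gives $\|Lg\|^2\le2(1-s)J(g')$. Therefore
$$\mathcal E(g)=\|g'\|^2-\|Ag'\|^2=2J(g')-\|Lg\|^2\ge2sJ(g'). \tag{11}$$
This proves $\|Lg\|^2\le\beta\mathcal E(g)$. Taking $g'=f$ in (11) gives $\Delta\ge sG_0$.

For the last claim, write
$$\langle g,Lh\rangle=\big[\langle g',h'\rangle-\langle Ag',Ah'\rangle\big]+\sum_{x,y}\Pi_xA_{xy}(g'_yh'_x-g'_xh'_y). \tag{12}$$
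The bracket is a positive semidefinite symmetric form, so its modulus is at most $\sqrt{\mathcal E(g)\mathcal E(h)}$.

By stationarity, the flow $\Pi_xA_{xy}$ is a non-negative combination of directed simple cycles of length at most $n$. Loops contribute nothing to (12). Along a cycle of length $\ell\ge2$, let $Z_j$ be the successive values of $g'+\mathrm ih'$. Then
$$\Big|\operatorname{Im}\sum_j\bar Z_jZ_{j+1}\Big|\le\tfrac12\cot(\pi/\ell)\sum_j|Z_{j+1}-Z_j|^2 .$$
Indeed, in the discrete Fourier basis this reduces to $|\sin(2\pi j/\ell)|\le2\cot(\pi/\ell)\sin^2(\pi j/\ell)$.

Summing over cycles bounds the modulus of the sum in (12) by $\frac n\pi(J(g')+J(h'))$. Replacing $(g',h')$ by $(tg',h'/t)$ and optimising over $t>0$ improves this to $\frac{2n}\pi\sqrt{J(g')J(h')}$. Now apply (11). □

### The lag in the frequency domain

We extend the inner product bilinearly to complex vectors, and define
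$$T(\zeta)=\langle f,L(L+\zeta)^{-1}f\rangle\qquad(\operatorname{Re}\zeta\ge0).$$
Fix $u\in(0,1]$ and let $q=T(u)$. Since $(I-A)(I-rA)^{-1}=(1+u)L(L+u)^{-1}$ on $\mathcal H$, Eq. (5) reads
$$G_r=(1+u)^2q. \tag{13}$$

For real $\omega$, put $g=(L^2+\omega^2)^{-1}f$ and $h=Lg$, so that $f=Lh+\omega^2g$. Then $T(\mathrm i\omega)=\tau-\mathrm i\omega d$, where
$$\tau=\langle f,Lh\rangle,\qquad d=\langle f,h\rangle=\mathcal E(h)+\omega^2\mathcal E(g). \tag{14}$$
Both $\tau$ and $d$ are even functions of $\omega$.

We identify the unit disc with the right half-plane by $z=(1-\zeta)/(1+\zeta)$. On the boundary $\zeta=\mathrm i\omega$ we have $dm=d\omega/(\pi(1+\omega^2))$. The measure $\xi$ equals $D\,dm$, with
$$D=\operatorname{Re}\langle f,(I+zA)(I-zA)^{-1}f\rangle=\operatorname{Re}\langle f,(I+\zeta L)(L+\zeta)^{-1}f\rangle=(1+\omega^2)\,d .$$

**Lemma 3.** *For $\omega>0$ and $\rho^2=u^2+\omega^2$,*
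$$|\tau|\le q+\rho\sqrt{\frac{(\kappa+2)\,qd}{2\omega}}\qquad\text{and}\qquad|\tau|\le\frac\rho\omega\sqrt{(\beta+2)\,qd}\,.$$

**Proof.** Let $\psi=(L^*+u)^{-1}f$. Then
$$q=\langle L^*\psi,f\rangle=\|L^*\psi\|^2+u\,\mathcal E(\psi)\ge\|L^*\psi\|^2,\qquad \tau=\langle L^*\psi,(L+u)h\rangle .$$
Cauchy–Schwarz gives
$$\tau^2\le q\big(\|Lh\|^2+2u\,\mathcal E(h)+u^2\|h\|^2\big). \tag{15}$$
By (14), $\sqrt{\mathcal E(g)\mathcal E(h)}\le d/(2\omega)$. Lemma 2 then yields
$$\|h\|^2=\langle h,Lg\rangle\le\frac{\kappa d}{2\omega},\qquad \|Lh\|^2=\tau-\omega^2\langle g,Lh\rangle\le\tau+\frac{\kappa\omega d}2 .$$
Also $2u\,\mathcal E(h)\le2ud\le\rho^2d/\omega$. Thus (15) implies
$$\tau^2\le q\tau+(\kappa+2)\,qd\rho^2/(2\omega),$$
and solving this quadratic inequality gives the first bound.

Alternatively, Lemma 2 bounds the parenthesis in (15) by $(\beta+2u)\mathcal E(h)+\beta u^2\mathcal E(g)$. By (14), this is at most $(\beta+2)d\rho^2/\omega^2$, which gives the second bound. □

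**Theorem 3** (*General systems*). *For $n\ge2$ and $0<s<1$, let*
$$M=\frac1s\Big(\frac n{4\pi}+16\sqrt n\Big),\qquad C(n,s)=\max\Big\{\frac1s,\ \big(5+M^{1/4}\big)^2\Big\}.$$
*Let $S$ be a linear scheme, let $r$ be given by (7) with $C=C(n,s)$, and let $W\ge0$. For every HMM with at most $n$ states, each of stability at least $s$,*
$$\mathit{Track}(\lambda,B_{r,W})\le C(n,s)\,\mathit{Track}(\lambda,S)+\eta^2/4 .$$
*For fixed $s$ and $n\to\infty$, we have $C(n,s)\sim\sqrt{n/(4\pi s)}$.*

**Proof.** By (3), (6) and (7), it suffices to prove $G_r\le CG$. If $CN\ge1$, then $r=0$, and Lemma 2 gives $G_0\le\Delta/s\le CG$. We may therefore assume $u=CN<1$, and also $q>0$.

Consider the rational function
$$H(\zeta)=\frac{\zeta\,\big[(1-\zeta^2)T(\zeta)-(1-u^2)q\big]}{u^2-\zeta^2}.$$
Its singularity at $\zeta=u$ is removable. It is finite at infinity, because $T(\zeta)=O(1/\zeta)$. As a function of $z$, it is therefore analytic on the closed disc, and its value at $z=0$ is $H(1)=q$. On the boundary, with $\rho^2=u^2+\omega^2$,
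$$\operatorname{Re}H=\frac{\omega^2}{\rho^2}D\in[0,D],\qquad \operatorname{Im}H=\frac{\omega}{\rho^2}\big[(1+\omega^2)\tau-(1-u^2)q\big].$$

Since $K(0)=0$, the mean value property gives $\int H\,dm=\int H(1-K)\,dm=q$. Taking real parts,
$$q=\int\operatorname{Re}H\,\operatorname{Re}(1-K)\,dm+\int\operatorname{Im}H\,\operatorname{Im}K\,dm\ \le\ \sqrt{qG}+\int|\operatorname{Im}H|\,|\operatorname{Im}K|\,dm. \tag{16}$$
Here we applied Cauchy–Schwarz to the measure $\operatorname{Re}H\,dm$, which has mass $q$ and is dominated by $\xi$.

We claim that
$$|\operatorname{Im}H|\le\frac{3q|\omega|}{\rho^2}+\frac1{1+u}\sqrt{\frac{qDM}{u}} . \tag{17}$$
By symmetry, assume $\omega>0$.

Suppose first that $\rho\le n^{-1/2}$. The first bound of Lemma 3, together with $\omega\le1$ and $\omega/\rho^2\le1/(2u)$, gives
$$|\operatorname{Im}H|\le\frac{3q\omega}{\rho^2}+\sqrt{\frac{qD(1+\omega^2)(\kappa+2)}{4u}} .$$
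This implies (17), because
$$(1+u)^2(1+\omega^2)\,\frac{\kappa+2}4\le\Big(1+\frac7{\sqrt n}\Big)\frac{3+n/\pi}{4s}\le M .$$

Suppose next that $\rho>n^{-1/2}$. The second bound of Lemma 3 gives
$$|\operatorname{Im}H|\le\frac{q\omega}{\rho^2}+\sqrt{\frac{qD(\beta+2)(1+\omega^2)}{\rho^2}} .$$
This also implies (17), because
$$(1+u)^2(\beta+2)\,\frac{u(1+\omega^2)}{\rho^2}\le\frac8s\Big(\frac1\rho+1\Big)\le\frac{16\sqrt n}s\le M .$$

We now insert (17) in (16). For its first term, we use $|\operatorname{Im}K|\le|K|$ and
$$\int|K|^2dm=N=\frac uC,\qquad\int\frac{\omega^2}{\rho^4}\,dm\le\frac1\pi\int_{\mathbb R}\frac{\omega^2\,d\omega}{(u^2+\omega^2)^2}=\frac1{2u}.$$
For its second term, we use $|\operatorname{Im}K|=|\operatorname{Im}(\bar K(1-K))|\le|K|\,|1-K|$, which gives
$$\int\sqrt D\,|\operatorname{Im}K|\,dm\le\sqrt{NG}.$$
Altogether,
$$q\le\sqrt{qG}+\frac{3q}{\sqrt{2C}}+\frac1{1+u}\sqrt{\frac{qGM}C}.$$
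Multiplying by $(1+u)/\sqrt q$ and using (13) and $\sqrt C\ge M^{1/4}$, we obtain
$$\sqrt{G_r}\,\Big(1-\frac3{\sqrt{2C}}\Big)\le\big(2+M^{1/4}\big)\sqrt G .$$
Finally, $2+M^{1/4}\le\sqrt C-3/\sqrt2$, so $\sqrt{G_r}\le\sqrt{CG}$. □

## 6. Tightness of the bounds

When $\mathit{Track}^*(\lambda)>0$, we define the *price of exponential decay* as
$$\mathit{Price}_W(\lambda)=\frac{\inf_r\mathit{Track}(\lambda,B_{r,W})}{\mathit{Track}^*(\lambda)}\ \ge1 .$$
By (1), we have $\inf_r\mathit{Error}(\lambda,B_{r,W})\ge\mathit{Price}_W(\lambda)\,\mathit{Error}^*(\lambda)$. Lower bounds on the price thus apply to both error functions.

### The best linear scheme

We use the Szegő–Kolmogorov–Krein theorem [7, Ch. 4]. For a finite positive measure on the circle whose absolutely continuous part has density $F$, it states that the infimum of the integral of $|1-K|^2$, over polynomials with $K(0)=0$, is $\exp\int\log F\,dm$. If the measure is invariant under conjugation, real coefficients suffice by convexity.

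By (3), $v+\mathit{Track}(\lambda,S)$ is at least the integral of $|1-K|^2$ against $vm+\xi$. For $c=0$, it equals the integral against this measure with an additional atom at $1$. Hence
$$\mathit{Track}^*(\lambda)=\exp\Big(\int\log(v+D)\,dm\Big)-v. \tag{18}$$

For $a>0$ and $|\mu|<1$, let $e=e(a,\mu)$ be the positive solution of
$$e\,(e+1-|\mu|^2)=(1+e)\,a\,(1-|\mu|^2). \tag{19}$$
Expanding both sides shows that, on the circle,
$$|1-\mu z|^2(1+aP_\mu)=(1+e)\,\Big|1-\frac{\mu z}{1+e}\Big|^2 .$$
Since $\int\log|1-\mu'z|\,dm=0$ whenever $|\mu'|<1$, it follows that
$$\exp\int\log(1+aP_\mu)\,dm=1+e. \tag{20}$$

**Theorem 4** (*Tightness*). *Fix $W\ge0$.*

1. *There is a sequence of ergodic, reversible two-state HMMs with positive eigenvalues for which $\mathit{Price}_W\ge\frac54-o(1)$.*
2. *For fixed $s\in(0,1)$ and $n\to\infty$, there are ergodic $n$-state HMMs, with all states of stability $s$, for which $\mathit{Price}_W\ge(1-o(1))\sqrt{n/(4\pi s)}$.*

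*Consequently, the supremum of $\mathit{Price}_0$ is exactly $5/4$ over reversible HMMs without negative eigenvalues. Over the HMMs of Theorem 3, with $s$ fixed, it is asymptotic to $\sqrt{n/(4\pi s)}$.*

**Proof.** We first deal with the prior. Suppose that $v\ge1/5$ and that $G_r+uv\ge b$ for all $r$, where $b\to0$ along a sequence of models. If $u\ge5(1+W)^2b$, then (6) and $1-\eta\ge1/(1+W)$ give $\mathit{Track}(\lambda,B_{r,W})\ge b$. Otherwise $\eta\le2Wu=O(b)$. By (6) again,
$$\inf_r\mathit{Track}(\lambda,B_{r,W})\ge(1-o(1))\,b. \tag{21}$$

*Part 1.* Let $\gamma\to0$, and put $\mu=(1-\gamma)/(1+\gamma)$ and $p=16\gamma/9$. Take
$$\Pi=(1-p,\ p),\qquad A=\mu I+(1-\mu)\mathbf 1\Pi,\qquad\Theta=(\tfrac12,\ 1)^{\mathrm T}.$$
Then $v=(1-p)/4$, $\|f\|^2=pv$ and $D=pvP_\mu$. This is the covariance structure studied by Cox [3]. By (8) and the arithmetic–geometric mean inequality,
$$G_r+uv\ \ge\ v\Big(\frac{p\gamma}{u+\gamma}+u\Big)\ \ge\ v\big(2\sqrt{p\gamma}-\gamma\big)=\tfrac53v\gamma .$$
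By (18) and (20), $\mathit{Track}^*=v\,e(p,\mu)$. Since $1-\mu^2\sim4\gamma$, Eq. (19) shows that $e/\gamma$ tends to the positive root of $y(y+4)=64/9$, which is $4/3$. Thus $\mathit{Track}^*\sim\frac43v\gamma$, and (21) gives the claim.

*Part 2.* Let the states be the integers modulo $n$, with $A_{xx}=s$ and $A_{x,x+1}=1-s$. Put
$$\mu=s+(1-s)\exp(2\pi\mathrm i/n),\qquad\gamma=\frac{1-\mu}{1+\mu},\qquad\delta=s\tan(\pi/n).$$
Then $\gamma\to0$, and
$$\frac{\operatorname{Re}\gamma}{|\operatorname{Im}\gamma|}=\frac{1-|\mu|^2}{2\operatorname{Im}\mu}=\delta,\qquad 1-|\mu|^2=|1+\mu|^2\operatorname{Re}\gamma\le4\delta|\gamma| .$$
Take $w=|\gamma|/(2+4|\gamma|)$ and
$$\Theta_x=\tfrac12+\sqrt{2w}\,\cos(2\pi x/n),$$
which lies in $[0,1]$ for large $n$. Then $v=\frac14-w$, $w=2v|\gamma|$ and $\langle f,A^jf\rangle=w\operatorname{Re}\mu^j$. By (13),
$$G_r\ \ge\ w\operatorname{Re}\frac\gamma{\gamma+u}\ \ge\ \frac{w|\gamma|^2}{|\gamma+u|^2}\ \ge\ \frac{w|\gamma|^2}{(1+\delta)(|\gamma|^2+u^2)} .$$
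With $y=u/|\gamma|$, it follows that
$$G_r+uv\ \ge\ \frac w{1+\delta}\Big(\frac1{1+y^2}+\frac y2\Big)\ \ge\ \frac w{1+\delta}.$$
The last step is equivalent to $y(y-1)^2\ge0$.

On the other hand, $D=\frac w2(P_\mu+P_{\bar\mu})$, so
$$v+D\le v\,(1+|\gamma|P_\mu)(1+|\gamma|P_{\bar\mu}).$$
By (19), $e=e(|\gamma|,\mu)$ satisfies $e^2\le4(1+e)\delta|\gamma|^2$. Eqs. (18) and (20) now give
$$\mathit{Track}^*\le v\big((1+e)^2-1\big)\le(1+o(1))\,2w\sqrt\delta .$$
By (21), the price is at least $(1-o(1))/(2\sqrt\delta)$. Since $\delta\sim\pi s/n$, this proves Part 2.

The statements about suprema follow from Theorems 2 and 3 with $W=0$. □

## 7. System stability

We now return to the exact setting of [4], with $W=2$ and the error function $\mathit{Error}(\lambda,r)$. By (2), (5) and the definition of $\eta$,
$$G_r\le\frac\varepsilon{1-r^2},\qquad\frac{\eta^2}4\le(1-r)^2. \tag{22}$$

**Theorem 5.** *Let $\lambda$ have system stability $1-\varepsilon$. Then*
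$$\inf_r\mathit{Error}(\lambda,r)\le C\cdot\mathit{Error}^*(\lambda)+(C-1)\varepsilon+2\varepsilon^{2/3}$$
*holds with $C=5/4$ if $\lambda$ is reversible, and with $C=C(n,s)$ if $\lambda$ is as in Theorem 3.*

*For reversible HMMs, no bound of the form $C'\,\mathit{Error}^*(\lambda)+O(\varepsilon^\alpha)$ holds with $C'<5/4$ and $\alpha>1/2$. Nor does one hold with $\alpha>2/3$, whatever the constant $C'$.*

**Proof.** If $\varepsilon=0$, then (6) and (22) show that the error tends to zero as $r\to1$. So let $\varepsilon>0$. Take a linear scheme $S$, and let $r_S$ be given by (7). We claim that some $r$ satisfies
$$\mathit{Track}(\lambda,B_{r,2})\le C\cdot\mathit{Track}(\lambda,S)+2\varepsilon^{2/3}.$$
If $1-r_S\le\varepsilon^{1/3}$, this holds for $r=r_S$ by (22) and Theorem 2 or 3. Otherwise take $r=1-\varepsilon^{1/3}>r_S$. Then $uv\le CvN$, while $G_r$ and $\eta^2/4$ are each at most $\varepsilon^{2/3}$, so the claim follows from (3) and (6). The upper bound follows by applying (1) and (2) and taking the infimum over $S$.

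In the two-state models of Theorem 4, we have $\varepsilon=2p(1-p)(1-\mu)=O(\gamma^2)$ and $\mathit{Error}^*\sim\gamma/3$. For $\alpha>1/2$ the additive term is negligible, so $C'\ge5/4$ is necessary.

Finally, consider two states with success probabilities $0$ and $1$, exchanged with probability $\varepsilon<1/2$ at each step. Here $\sigma_t=\varepsilon+(1-2\varepsilon)X_{t-1}$, so $\mathit{Error}^*=0$. We have $v=0$ and $\frac23(1-r)\le\eta\le\frac23$. Hence (4) and (8) give
$$\mathit{Error}(\lambda,r)\ \ge\ \frac{\varepsilon}{6(1-r+2\varepsilon)}+\frac{(1-r)^2}9-\varepsilon\ \ge\ \frac{\varepsilon^{2/3}}{18}-\varepsilon .$$
The last step treats separately the cases $1-r\le\varepsilon^{1/3}$ and $1-r>\varepsilon^{1/3}$. This excludes $\alpha>2/3$. □

A developer may know nothing about a principal except a bound on how often it changes state. In that situation, exponential decay asymptotically loses nothing against linear schemes in the worst case.

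**Theorem 6.** *Let $0<\varepsilon<1$ and $r_\varepsilon=(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)$. Every HMM with system stability at least $1-\varepsilon$ satisfies*
$$\mathit{Error}(\lambda,r_\varepsilon)\le\tfrac12\sqrt\varepsilon+5\varepsilon .$$
*Conversely, as $\varepsilon\to0$ there are reducible three-state HMMs of stability $1-\varepsilon$ with $\mathit{Error}^*(\lambda)\sim\frac12\sqrt\varepsilon$.*

**Proof.** Here $u=\sqrt\varepsilon$, $1-r^2=4u/(1+u)^2$ and $1-r\le2u$. By (6) and (22), the error is at most
$$\tfrac14u(1+u)^2+\tfrac14u+4u^2\le\tfrac12u+5u^2 .$$

For the converse, let $p=\varepsilon^{1/4}$. Take an absorbing state with success probability $1/2$ and initial mass $1-p$. Add two states with success probabilities $0$ and $1$ and initial mass $p/2$ each, exchanged with probability $\varepsilon/p$ at each step. The stability is $1-\varepsilon$, and
$$v=\frac{1-p}4,\qquad D=\frac p4P_\mu,\qquad\mu=1-2\varepsilon^{3/4}.$$
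With $a=p/(1-p)$, we have $a(1-\mu^2)\sim4\varepsilon$ and $1-\mu^2=o(\sqrt\varepsilon)$. Eq. (19) then gives $e\sim2\sqrt\varepsilon$. By (18) and (20), $\mathit{Track}^*=ve\sim\frac12\sqrt\varepsilon$. Since $\Delta\le\varepsilon$, the same holds for $\mathit{Error}^*$. □

Square-root tuning is familiar from the random walk model [11]. Theorem 6 gives its worst-case constant for HMMs: if state changes occur on average once in $\ell$ interactions, one should take $r\approx1-2/\sqrt\ell$.

## 8. Conclusion

We have extended the error formula of [4] to all finite HMMs, and used it to measure exponential decay against every linear way of weighting past outcomes. For reversible principals, no redesign of the weights can gain more than a factor $5/4$, apart from the additive terms of Theorem 5. For cyclic principals the gain can grow as the square root of the number of states. At fixed minimum state stability, a directed cycle is asymptotically the worst case.

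The decay factor (7) depends only on the competing weights and on the constant $C$. For $W=0$, Theorems 2 and 3 therefore extend to several outcomes, as in Dirichlet reputation systems [8], when the competitor uses the same weights for every outcome. One applies them to the indicator of each outcome and adds the errors.

Two questions remain open. We have determined the price for general $n$-state systems only to leading order, and $C(n,s)$ is generous for small $n$. We have also confined the comparison to linear schemes, whereas the exact HMM filter is in general nonlinear. A similarly uniform comparison with that filter would show when a fully stateful trust model is worth its cost.
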